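# Complete Vector Message Passing Needs Linearly Many Channels, and Order Two Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing with scalar and vector features was recently shown to be complete for three-dimensional point clouds. Two vectors per node separate any given pair of non-congruent clouds. To separate all pairs at once with a continuous network, the known construction uses a number of vectors that is linear in the number $n$ of points. We ask whether this growth is necessary.

We prove that it is. A continuous vector network that separates all clouds up to rotation needs $\Omega(n)$ vector channels, whatever its depth and however many scalars it uses. More precisely, for clouds with $d$-dimensional charges and at most $s$ points on each ray from the origin, the optimal number is $\Theta(s(d+1))$ whenever $n\ge 6s+4$. The obstruction is topological and concerns only handedness. If mirror images are identified, or if features of order two are allowed, then $O(d+1)$ equivariant channels suffice for all clouds of every size. We also give an explicit three-body function that one order-two channel computes exactly, but whose sign requires $\Omega(n)$ vector channels.

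## 1 Introduction

Equivariant message-passing networks for point clouds come in two kinds. *Vector networks*, such as EGNN [12], store only scalars and vectors in $\mathbb R^3$. *High-order networks*, such as tensor field networks [13], also store tensors. Dym, Amir, Dang and Morris [1] proved that vector networks are already *complete*: they distinguish any two clouds that are not related by a rotation and a permutation.

One *head* of their architecture computes two vectors at each node. If these are independent at some node, they give a frame in which that node reads off the whole cloud. The clouds for which no head produces a frame are handled through Leech's classification of balanced sets [2]. The head may depend on the pair to be separated. For one continuous map that separates all pairs, and hence for universal approximation, they concatenate $2n(d+3)+1$ heads.

Some growth with $n$ is unavoidable, since the output must have at least the dimension of the space of shapes. That argument, however, only counts scalars. The vectors serve to find a frame, and one frame at one node is enough. This suggests a question: *if scalars are free, how many vectors must each node compute?*

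**Main contribution.** We determine this number up to a constant factor, and we identify what makes it large.

1. **A linear lower bound.** Every continuous, globally separating vector network has $\Omega(n(d+1))$ vector channels, counted over all of its layers (Theorem 3.1). The head count of [1] is therefore optimal up to a constant.
2. **The governing parameter.** On clouds with at most $s$ points per ray, $4s(d+1)+2$ heads suffice for every $n$ (Theorem 4.1). This is optimal up to a constant once $n\ge6s+4$.
3. **Only handedness is expensive.** With $O(d+1)$ vector channels, one can determine every cloud up to reflection. Adding $d+2$ channels of order two determines it up to rotation (Theorem 5.1).

**Significance.** The result of [1] shows that high-order features do not enlarge the class of invariant functions that can be approximated. We show that they can nevertheless reduce the number of equivariant channels by a factor of order $n$, and that order two already achieves this. For the explicit target of Theorem 3.2, the saving is also one of running time. An order-two network computes this target with $O(n^2)$ operations, while an all-to-all vector network must send $\Omega(n^3)$ vectors to get its sign right.

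### 1.1 Related work

**Completeness with high-order features.** Universality at unbounded order was proved in [9], and degree bounds are studied in [10]. Those works concern the order or degree of the features. We fix the order and count the features.

**Degeneracy at symmetric inputs.** Joshi et al. [7] and Cen et al. [8] observe that a symmetry of the input can force low-order features to vanish. In our hard clouds, the decisive nodes have trivial stabilizers, and each individual cloud is handled by one head. The degeneracy is forced by continuity over a family of inputs.

**Topological obstructions.** Dym, Lawrence and Siegel [5] use topology to rule out continuous canonicalization. Message passing avoids that obstruction, because its frames may degenerate at some nodes. We use Dold's form of the Borsuk–Ulam theorem [6] to make them degenerate at all nodes at once.

**Generic witnesses.** Our upper bounds adapt the dimension count used for phase retrieval [14] and for invariant embeddings [3, 4]. Here each channel imposes many equations, and we show that their number keeps pace with the number of relevant parameters.

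## 2 Background

**Clouds.** A cloud is a tuple $X=((x_i,q_i))_{i\in[n]}$ of positions $x_i\in\mathbb R^3$ and charges $q_i\in\mathbb R^d$, with $d\ge1$. We write $r_i=\|x_i\|$, and $u_i=x_i/r_i$ when $r_i>0$. Two clouds are *congruent*, written $X\cong X'$, if they differ by an element of $\mathrm{SO}(3)\times S_n$. The mirror image $-X$ has positions $-x_i$, and $X$ is *chiral* if $X\not\cong-X$.

The *support* $S$ of $X$ is the set of directions $u_i$. The *color* $C(u)$ is the multiset of pairs $(r_i,q_i)$ with $u_i=u$. We let $\mathcal M_s$ be the set of clouds with $|C(u)|\le s$ for all $u\in S$.

An invariant map is *globally separating* on a set of clouds if it takes different values on any two non-congruent members. A continuous globally separating map, followed by a feed-forward network, approximates every continuous invariant function on compact sets [4].

**Networks and channels.** Node $i$ starts with the state $f_i=(x_i,q_i)$. A *network* enlarges the states through finitely many steps, each of which appends one of
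$$
h_i=\phi\bigl(\{\!\{\iota(f_i,f_j):j\in[n]\}\!\}\bigr),\qquad y_i=\sum_{j=1}^nM(f_i,f_j).
$$
All maps are continuous. The map $\iota$ is $\mathrm{SO}(3)$-invariant, and the scalars $h_i$ may have any dimension. The map $M$ is $\mathrm{SO}(3)$-equivariant. We call $y$ a *vector channel* if $M$ takes values in $\mathbb R^3$, and an *order-two channel* if it takes values in the traceless symmetric matrices. The output is a continuous function of the multiset of the nodes' scalars. A *vector network* has no order-two channels.

Nodewise operations, including gates and cross products, are free in this model, since they can be absorbed into later maps $\iota$ and $M$. The model contains EGNN and the scalar-vector version of SEGNN [11] considered in [1].

**Heads.** A head of [1] first computes scalars $h_i$ from $(q_i,r_i)$ and $\{\!\{(q_j,r_j,x_i\cdot x_j)\}\!\}$. It then forms
$$
y_{i,k}=x_i+\sum_j\psi_k(h_i,h_j,x_i\cdot x_j)\,x_j,\qquad k=1,2.
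$$
Each node records the Gram matrix of these two vectors. It also records the multiset of the $h_j$, each paired with the inner products of $x_j$ with $y_{i,1}$, $y_{i,2}$ and $y_{i,1}\times y_{i,2}$. Finally, the records are pooled together with the $h_i$.

A head is thus a vector network with two channels. We call it *injective* if its three multiset functions are injective. For fixed $n$, power sums give continuous injective choices.

**Balanced sets.** A finite set $S\subset S^2$ with a coloring is *color-balanced* if
$$
\sum_{v\in A,\ u\cdot v=t}v\in\mathbb Ru \tag{B}
$$
for every color class $A$, every $u\in S$ and every $t$. It is *balanced* if this holds with a single color. We use the following known facts.

- **(F1)** [1, Appendix A, step 1]. If $y_{i,1},y_{i,2}$ are independent at some node of $X$, then the output of an injective head determines $X$ up to congruence.
- **(F2)** [2]. A nonempty balanced set is a regular polygon on a great circle (possibly with one or two vertices), such a polygon together with its poles, or one of sixteen *Platonic sets*. The Platonic sets have at most 62 points.
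- **(F3)** [1, Appendix B]. Every balanced set is partitioned into at most three *atoms*, and a coloring is color-balanced exactly when it is constant on each atom.
- **(F4)** [1, Appendices A and B]. Suppose an injective head with $\psi_1=0$ has equal outputs on two clouds. Then they have the same charges at the origin. If both supports are balanced, the supports are congruent. If both are color-balanced under their colors $C$, the clouds are congruent.

## 3 Lower bound theorem

**Theorem 3.1 (Channel lower bound).** *Let $n\ge6s+4$. A vector network that is globally separating on $\mathcal M_s$ has at least $(s(d+1)-1)/4$ vector channels.*

Taking $s=\lfloor(n-4)/6\rfloor$ gives the bound $\Omega(n(d+1))$ on the full space. In particular, bounded depth forces linear vector width, and bounded vector width forces linear depth.

*Proof idea.* The full proof is in Appendix A. Place a regular tetrahedron at the origin, and put a different symmetric pattern of points on each of its three half-turn axes. This cloud is chiral. By symmetry, every vector computed at a point on an axis lies along that axis, so only the four vertices can obtain a frame.

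Permuting the three patterns cyclically rotates the vectors at one vertex by $120^\circ$. If there are few channels, a Borsuk–Ulam argument gives three distinct patterns for which these vectors are all radial. Each pair of nodes then sees only a plane, and within a plane a reflection acts like a rotation. ∎

The obstruction already appears for a single function, given by one formula for all $n$. Let $d=1$. Fix a continuous odd function $\kappa$ with $\kappa(1)=1$ and $\kappa=0$ on $[2,\infty)$, and put
$$
\mathcal H(X)=\sum_{i,j,k}\kappa(r_j-r_i)\,q_iq_j\,(x_i\cdot x_k)(x_j\cdot x_k)\det(x_i,x_j,x_k).
$$

**Theorem 3.2 (An explicit separation).** *A network with one order-two channel and one further scalar per node computes $\mathcal H$ exactly. For $n\ge16$, there is a compact set of clouds on which $\mathcal H$ never vanishes, and on which no vector network with fewer than $\frac12\lfloor(n-4)/12\rfloor$ channels has the sign of $\mathcal H$ everywhere.*

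The hard clouds are centered, so both theorems also apply to translation-invariant networks.

## 4 A matching number of heads

The hard clouds have many points on a single ray. The next theorem shows that this is the only reason for the number of heads to grow with $n$.

**Theorem 4.1 (Few heads).** *For all $n,d,s$, there are $4s(d+1)+2$ continuous heads whose concatenation is globally separating on $\mathcal M_s$.*

For $n\ge6s+4$, the optimal number of heads therefore lies between $(s(d+1)-1)/8$ and $4s(d+1)+2$. Already $\mathcal M_1$ has full dimension, so the intrinsic-dimension bound of [1] requires $2n(d+3)+1$ heads there. Theorem 4.1 requires $4d+6$.

*Proof idea.* The full proof is in Appendix B. Suppose that the tangential forces available at a cloud span a space of dimension $\rho\ge1$. A generic head then has to satisfy $\rho$ equations in order to produce no frame.

The same forces give the gradients of the inner products between directions. Hence the directions have at most $\rho$ degrees of freedom, as long as the coincidences among these inner products persist. By (F3), there are at most $\rho+3$ colors. The number of parameters is thus a bounded multiple of $\rho$, independently of $n$. ∎

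## 5 Reflections and features of order two

**Theorem 5.1 (Boundedly many channels).** *For all $n$ and $d$:*

1. *There is a vector network with $d+1962$ channels such that equal outputs on $X$ and $X'$ imply $X'\cong X$ or $X'\cong-X$.*
2. *There is a network with $d+1962$ vector channels and $d+2$ order-two channels that is globally separating on all clouds.*

We have not tried to reduce the constant.

*Proof idea.* The full proof is in Appendix C. Six channels, which see each ray only through one number, produce a frame unless the support is balanced. Over a balanced support, a ray with many distinct points contributes many equations, unless it feels no force at all. A bounded number of further channels confines that situation to a short list of clouds, which scalars determine up to reflection. In the chiral clouds on the list, every ray feels either a force or a quadrupole, and so the count of equations succeeds at order two. ∎

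## 6 Conclusion and future directions

Vector message passing is complete, but a continuous network needs linearly many vector channels to recognize handedness on all clouds. Features of order two remove this cost. Theorems 4.1 and 5.1 do not bound the scalar width or the complexity of the message functions, and it would be useful to control these as well. The exact constant in Theorem 3.1 is also open.

## A Proof of the lower bounds

We use Dold's theorem [6]: if a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

A *pattern* is a list $((r_l,q_l))_{l\in[s]}$ with $2<r_1<\dots<r_s$. Patterns form an open subset of $\mathbb R^{s(d+1)}$. Let $P$ be a continuous injection from the unit sphere $S^{2\nu-1}\subset\mathbb C^\nu$ into the set of patterns, and let $\omega=e^{2\pi\mathrm i/3}$. For $w\in S^{2\nu-1}$, the cloud $X(w)$ consists of:

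- the vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, with charge zero;
- for each $k\in[3]$ and each entry $(r,q)$ of $P(\omega^kw)$, the two points $\pm re_k$, with charge $q$;
- $n-6s-4$ points at the origin, with charge zero.

**Lemma A.1.** *Every $X(w)$ is chiral. If a vector network has $K<\nu/2$ channels, then it has equal outputs on $X(w)$ and $-X(w)$ for some $w$.*

*Proof.*

*1. Chirality.* The cloud $-X(w)$ is congruent to the image of $X(w)$ under the reflection that exchanges $e_1$ and $e_2$. This reflection preserves the tetrahedron and transposes two patterns. A congruence between this image and $X(w)$ would preserve the tetrahedron, whose vertices are the only points of norm $\sqrt3$. It would therefore permute the three axes evenly. This is impossible, because the three patterns are distinct.

*2. Making all vectors radial.* Let $\Pi=(1,1,1)^\perp$. Take the $K$ channels at the node $(1,1,1)$ of $X(w)$, and the $K$ channels at the corresponding node of $-X(w)$. Projecting them to $\Pi$ gives a continuous map $Y:S^{2\nu-1}\to\Pi^{2K}$.

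Let $R$ be the rotation $e_k\mapsto e_{k-1}$, with indices modulo 3. It fixes $(1,1,1)$ and maps $X(w)$ to a relabeling of $X(\omega w)$. Hence $Y(\omega w)=R\,Y(w)$. The rotation $R$ generates a free action of $\mathbb Z/3$ on the unit sphere $S^{4K-1}$ of $\Pi^{2K}$. Since $4K-1<2\nu-1$, Dold's theorem shows that $Y/\|Y\|$ cannot be defined everywhere. Fix $w$ with $Y(w)=0$. If $K=0$, any $w$ will do.

The half-turns about the coordinate axes are symmetries of both $X(w)$ and $-X(w)$. They permute the four vertices transitively, so all channels are radial at all vertices. At a point on an axis, each channel is fixed by the half-turn about that axis, and so it is radial. At the origin, each channel is fixed by all three half-turns, and so it is zero.

*3. Radial vectors do not detect handedness.* Use primes for the cloud $-X(w)$. We show by induction over the steps that $f_i'$ and $f_i$ have equal scalars and opposite vectors. This holds initially.

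Assume that it holds before some step. All vectors in $f_i$ and $f_j$ lie in a plane through the origin that contains $x_i$ and $x_j$. Let $R_{ij}\in\mathrm{SO}(3)$ be the half-turn about the normal of this plane. Then $(f_i',f_j')=R_{ij}(f_i,f_j)$, so a scalar step gives equal results. For a vector step,
$$
x_i'\cdot y_i'=\sum_j(R_{ij}x_i)\cdot\bigl(R_{ij}M(f_i,f_j)\bigr)=x_i\cdot y_i .
$$
By step 2, both $y_i$ and $y_i'$ are multiples of $x_i$. Since $x_i'=-x_i$, it follows that $y_i'=-y_i$. This completes the induction, so the outputs agree. ∎

*Proof of Theorem 3.1.* A map $P$ exists for $\nu=\lfloor s(d+1)/2\rfloor$, and the clouds $\pm X(w)$ lie in $\mathcal M_s$. Lemma A.1 gives $K\ge\nu/2\ge(s(d+1)-1)/4$. ∎

*Proof of Theorem 3.2.* Let $Q_i$ be the traceless part of $\sum_j\kappa(r_j-r_i)\,q_j\,x_jx_j^\top$. Since $\det(x_i,x_k,x_k)=0$, removing the trace has no effect on the following identity:
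$$
\mathcal H(X)=\sum_i\sum_kq_i\,(x_i\cdot x_k)\det(x_i,Q_ix_k,x_k).
$$
This is the required network.

For the lower bound, take $\nu=\lfloor(n-4)/12\rfloor$ and $s=2\nu$. Let $P(w)$ have the entries $(3l,\operatorname{Re}w_l)$ and $(3l+1,\operatorname{Im}w_l)$ for $l\in[\nu]$. In a nonzero term of $\mathcal H(X(w))$, the nodes $i,j$ lie on distinct axes $a,b$, their radii are $3l$ and $3l+1$ in some order, and $k$ is a vertex. Let $c$ be the third axis. The coordinates of each vertex have product 1, so
$$
(x_i\cdot x_k)(x_j\cdot x_k)\det(x_i,x_j,x_k)=\varepsilon_{abc}\,r_i^2r_j^2 .
$$
Summing $\kappa(r_j-r_i)q_iq_j$ over the two orders of the radii gives
$$
\operatorname{Im}\bigl(\overline{\omega^aw_l}\,\omega^bw_l\bigr)=\varepsilon_{abc}\tfrac{\sqrt3}{2}|w_l|^2 .
$$
There are six pairs $(a,b)$, four choices of signs and four vertices. Therefore
$$
\mathcal H(X(w))=48\sqrt3\sum_l(3l)^2(3l+1)^2|w_l|^2>0 .
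$$
Also $\mathcal H(-X)=-\mathcal H(X)$. Lemma A.1 now proves the claim for the compact set of all $\pm X(w)$. ∎

## B Proof of the upper bound on heads

Throughout, a *kernel* is a polynomial of degree at most $n^2$ in the indicated arguments. Kernels can take arbitrary prescribed values on the at most $n^2$ arguments that occur in one cloud. All dimensions are those of semialgebraic sets.

**Lemma B.1 (Generic kernels).** *Let $(\Lambda_p)$ be a semialgebraic family of linear maps on a finite-dimensional space $\Psi$. Suppose that, for each $\rho\ge1$, the null spaces of the maps of rank $\rho$ form a set of dimension less than $K\rho$. Then almost every $(\psi_1,\dots,\psi_K)\in\Psi^K$ has the following property: for all $p$, if $\Lambda_p\psi_1=\dots=\Lambda_p\psi_K=0$, then $\Lambda_p=0$.*

*Proof.* The tuples contained in one null space of codimension $\rho$ form a space of dimension $K(\dim\Psi-\rho)$. The union of these spaces over all such null spaces has dimension less than $K\dim\Psi$. There are finitely many values of $\rho$. ∎

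To check the hypothesis, it is enough to show that the null space is determined by finitely many discrete choices and fewer than $K\rho$ real parameters.

**A convention on the origin.** Several quantities below depend on $u_i$ and are undefined when $r_i=0$. Each is continuous where $r_i>0$ and bounded on bounded sets of clouds. A node stores such a quantity multiplied by $r_i$, and every message that uses it carries a factor $r_ir_j$. All messages are then continuous functions of the cloud.

We also let each node store $\sum_j(r_j^2+\|q_j\|^2)$. The map from a cloud to the arguments of a message weight is then proper. Hence each weight is continuous on the closed set of arguments that occur, and it extends continuously by Tietze's theorem.

**Profiles.** Let $\varphi(r,q)$ be a vector-valued polynomial whose first coordinate is 1. For $u\in S$, put
$$
c(u)=\sum_{j:\,u_j=u}r_j^2\,\varphi(r_j,q_j),\qquad
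\pi(u)=\Bigl(\sum_{v\in S}(u\cdot v)^k\,c(v)\Bigr)_{0\le k<2n}.
$$
The first coordinate of $c(u)$ is the *mass* $m(u)>0$, and we call $\pi(u)$ the *profile* of $u$.

Measures with at most $n$ atoms are distinguished from one another by their moments of degree less than $2n$. Thus $\pi(u)$ determines $c(u)$, and it determines the set of inner products of $u$ with the points of $S$. It is computed by the first scalar step of a head. For a kernel $\psi$, consider the channel
$$
y_i=\sum_jr_ir_j\,\psi\bigl(\pi(u_i),\pi(u_j),u_i\cdot u_j\bigr)x_j
=r_i\sum_{v\in S}m(v)\,\psi\bigl(\pi(u_i),\pi(v),u_i\cdot v\bigr)v. \tag{1}
$$

**Proposition B.2.** *Consider the clouds whose vectors $c(u)$ lie in a fixed semialgebraic set of dimension at most $e$. There are $4e+2$ channels of the form (1) such that, if all of them are radial at all nodes of such a cloud, then $(S,\pi)$ is color-balanced.*

*Proof.* The parameters are the ordered support $S$ and the vectors $c(u)$. Let $\Lambda\psi$ list, for $u\in S$, the tangential part of $\sum_v m(v)\psi(\pi(u),\pi(v),u\cdot v)\,v$. The mass is constant on each class of equal profiles. So the range of $\Lambda$ is spanned by the fields
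$$
F_{a,b,t}(u)=\mathbf 1[\pi(u)=a]\sum_{\pi(v)=b,\ u\cdot v=t}(v-tu).
$$
In particular, $\Lambda=0$ exactly when $(S,\pi)$ is color-balanced. The null space of $\Lambda$ is determined by the Gram matrix of $S$ and the vectors $c(u)$.

Fix $|S|$, the rank $\rho\ge1$, and the pattern of equalities among the triples $(\pi(u),\pi(v),u\cdot v)$. This defines a semialgebraic set of parameters, which we split into finitely many smooth strata.

*1. The Gram matrix has at most $\rho$ parameters.* Along a smooth curve in a stratum, all pairs $(u,v)$ with a given triple $(a,b,t)$ keep a common inner product $t$. If there are $N$ such pairs, then, using $\dot u\perp u$,
$$
N\,\dot t=\sum_{(u,v)}(\dot u\cdot v+u\cdot\dot v)=\sum_{u\in S}\dot u\cdot\bigl(F_{a,b,t}(u)+F_{b,a,t}(u)\bigr).
$$
The fields on the right lie in a space of dimension $\rho$. Thus the differential of the Gram map has rank at most $\rho$ on each stratum, and its image has dimension at most $\rho$.

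*2. There are at most $\rho+3$ profiles.* Fields with different $a$ have disjoint supports, so at most $\rho$ profiles $a$ have a nonzero field $F_{a,b,t}$. The points with the remaining profiles form a color-balanced set. By (F3), it has at most three colors.

The null space is therefore determined by at most $\rho+e(\rho+3)\le(4e+1)\rho$ parameters, and Lemma B.1 applies. ∎

*Proof of Theorem 4.1.* Take $\varphi=\varphi_*$, the list of all monomials of degree less than $2n$. Then $c(u)$ determines $C(u)$, and on $\mathcal M_s$ we may take $e=s(d+1)$. For each channel of Proposition B.2, use an injective head with $y_{i,1}=x_i$ and $y_{i,2}=x_i+y_i$.

Suppose that $X,X'\in\mathcal M_s$ have equal outputs. If some channel is not radial on one of them, then $X\cong X'$ by (F1). Otherwise both supports are color-balanced under $\pi$, and hence under the coarser coloring $C$. Then $X\cong X'$ by (F4). ∎

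## C Proof of Theorem 5.1

### C.1 Shells in Platonic sets

We use the coordinates of [1, Appendix C]. Each Platonic set is a union of *pieces*.

- A set of *cubic type* takes its pieces from the octahedron $\{\pm e_k\}$, the cuboctahedron $\{(\pm e_k\pm e_l)/\sqrt2:k\ne l\}$, and either the cube $\{\pm1\}^3/\sqrt3$ or one of its two tetrahedra.
- A set of *icosahedral type* takes its pieces from the icosahedron, the dodecahedron and the icosidodecahedron.

Apart from 1, the absolute inner products within each piece are as follows.

| Piece | Values |
|---|---|
| octahedron | $0$ |
| cuboctahedron | $0,\ 1/2$ |
| cube or tetrahedron | $1/3$ |
| icosahedron | $1/\sqrt5$ |
| dodecahedron | $1/3,\ \sqrt5/3$ |
| icosidodecahedron | $0,\ 1/2,\ \cos36^\circ,\ \cos72^\circ$ |

Put $\Bbbk=\mathbb Q$ in the cubic case and $\Bbbk=\mathbb Q(\sqrt5)$ in the icosahedral case. Each piece lies in $\lambda^{-1}\Bbbk^3$, where $\lambda$ is $1,\sqrt2,\sqrt3$ for the three cubic pieces and $\sqrt{(5+\sqrt5)/2},\sqrt3,1$ for the three icosahedral pieces. In each case the three factors are linearly independent over $\Bbbk$, and their squares lie in $\Bbbk$. This has two consequences.

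- **(P1)** An inner product between different pieces is zero or lies outside $\Bbbk$. By the table, the set of inner products seen from $u$ determines the piece that contains $u$.
- **(P2)** If an integer combination of points of $S$ is parallel to $u\in S$, then so is its part in each piece. To see this, take the cross product with $u$ and use the independence of the factors.

A *shell* about $u\in S$ is the set of points of one piece that have a fixed inner product $t\in(-1,1)$ with $u$. The next fact is an integer-weighted form of the small-shell lemma of [1].

- **(P3)** Suppose that an integer combination of the points of a shell is parallel to $u$. If the shell has 2, 3 or 5 points, then all coefficients are equal. If it has 4 points, then opposite points have equal coefficients.

Indeed, a nontrivial rotation group about $u$ acts freely on the shell. A shell of prime size is therefore a regular polygon, and the claim follows from the irreducibility of the cyclotomic polynomial. A shell of size 4 consists of two opposite pairs with independent tangent directions.

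Finally, the eight *blocks* are the three pairs $\pm e_k$, the three squares that the coordinate planes cut from the cuboctahedron, and the two tetrahedra of the cube. A cloud is a *block cloud* if, after a rotation, its support is a union of blocks and $C$ is constant on each block. Absent blocks have the empty color.

### C.2 The construction

We define three groups of vector channels. Each channel $y$ is followed by an injective readout in the frame $x_i,y_i,x_i\times y_i$, as in a head. The proof of (F1) uses only this readout and the equivariance of $y$. Hence two clouds with equal outputs are either congruent or both *frameless*, meaning that all vector channels are radial at all nodes.

*1. Reduction to balanced supports.* The first group consists of the six channels of Proposition B.2 with $\varphi=1$ and $e=1$. From now on, $\pi$ denotes the profile for this $\varphi$. In a frameless cloud, $S$ is balanced and $\pi$ is constant on its atoms.

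We regard the octahedron as a square with poles. In the rest of the proof, *Platonic* refers to the other fifteen sets.

*2. Channels that compare colors.* Choose a polynomial $\chi$ with $\chi(1)=1$ that vanishes at all inner products between distinct points of a Platonic set. Put
$$
\hat c(u)=\Bigl(\pi(u),\ \sum_j\chi(u\cdot u_j)\,r_j^2\,\varphi_*(r_j,q_j)\Bigr),\qquad D(u,v)=\|\hat c(u)-\hat c(v)\|^2 .
$$
On a Platonic support, $D(u,v)=0$ exactly when $u$ and $v$ have the same profile and the same color. We call the resulting equivalence classes simply *classes*. By (P1), each class lies in one piece. In a frameless cloud, two points of one atom are in the same class exactly when their colors agree.

Let $\ell(u)$ list the moments of degree less than $2n$ of the measure that places mass $m(v)$ at $(u\cdot v,D(u,v))$ for each $v\in S$. It determines $m(u)$, and the set of inner products between $u$ and its own class. The second group has the form
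$$
y_i=\sum_jr_ir_j\,\psi\bigl(\ell(u_j),D(u_i,u_j),u_i\cdot u_j\bigr)x_j .
$$
For a fixed Platonic support, the space of kernels that give radial channels is determined by $m$ and $D$. These are at most $62+\binom{62}2=1953$ parameters, so Lemma B.1 applies with 1954 channels.

Consequently, in a frameless cloud with Platonic support, the points $v$ with prescribed values of $\ell(v)$, $D(u,v)$ and $u\cdot v$ sum to a multiple of $u$. The masses cancel here, because $\ell(v)$ determines $m(v)$. We sum these relations over the values of $\ell$ with $D=0$, and separately over the values of $D$. Using (F3) for the second sum, we obtain:

- **(a)** every class is a balanced set;
- **(b)** $\ell$ is constant on each atom.

By (a) and (P3), a class that contains $v$ and meets a shell about $v$ of size 2, 3 or 5 contains that whole shell. If it contains a point of a shell of size 4 about $v$, it also contains the opposite point. We call this the *class rule*.

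*3. Channels that differ along a ray.* The third group consists of $d+2$ channels
$$
y_i=\sum_j\psi\bigl((r_i,q_i),(r_j,q_j),x_i\cdot x_j\bigr)\,x_j. \tag{2}
$$
The total is now $6+1954+(d+2)=d+1962$. We will apply Lemma B.1 to the third group three times, and we choose kernels for which all three conclusions hold.

Call a pair $\alpha=(r,q)$ with $r>0$ a *value*, and let $n_\alpha(v)$ be its multiplicity in $C(v)$. Call $u\in S$ *inert* if
$$
\sum_{v:\,u\cdot v=t}n_\alpha(v)\,v\in\mathbb Ru\qquad\text{for all }\alpha\text{ and }t .
$$
If $u_i$ is not inert, then the tangential part of (2) at node $i$ is a nonzero linear function of $\psi$. Nodes with different values evaluate $\psi$ on disjoint sets of arguments. Hence nonzero functionals at nodes with different values are linearly independent.

*4. Polygonal supports.* Let $S$ be a horizontal regular polygon with at least three vertices, with or without poles. We claim that a frameless cloud with this support is symmetric in the vertical plane through some vertex.

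Consider the clouds with no such symmetry. Let $\Lambda\psi$ list the horizontal tangential components of (2) at the nodes over the polygon. About each vertex, some two vertices at equal distance have different colors, so each of these components is a nonzero functional. Thus the rank $\rho$ is at least the number of values that occur over the polygon.

The poles and the origin contribute nothing to these components. The null space is therefore determined by discrete data and at most $(d+1)\rho$ parameters. Lemma B.1 shows that none of these clouds is frameless.

*5. Platonic supports.* We claim that a frameless cloud with Platonic support is a block cloud if its type is cubic, and has $C$ constant on each piece if its type is icosahedral.

Call an atom *mixed* if $C$ is not constant on it. If no atom is mixed, the claim holds by the list of atoms in [1, Appendix B]. According to that list, the atoms are the pieces, except that the cube splits into its two tetrahedra when the cuboctahedron is absent.

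Next, consider the clouds that have a mixed atom but no inert point in any mixed atom. Let $\Lambda\psi$ list the tangential parts of (2) at the nodes over mixed atoms. The other atoms contribute nothing, since each atom satisfies (B) at every point of $S$. As in step 4, the rank $\rho$ is at least the number of values over the mixed atoms, and the null space has at most $(d+1)\rho$ parameters. So these clouds are not frameless.

It remains to treat a frameless cloud with an inert point $u$ in a mixed atom $A$. By (P2) and (P3), each shell about $u$ of size 2, 3 or 5 has a single color, and opposite points in a shell of size 4 have equal colors. We go through the possibilities for $A$. The first three contradict the assumption that $A$ is mixed.

- *Tetrahedron or icosahedron.* The neighbors of $u$ in $A$ have a single color, and two of them are adjacent. By the class rule, a class that contains a vertex and one of its neighbors contains all its neighbors. By connectivity, this class contains $A$.

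- *Dodecahedron.* The three neighbors of $u$ lie in one class $B$, and their pairwise inner products are $1/3$. The balanced set $B$ is not planar and has no right angles, so it is Platonic by (F2). By (P1) and the table, these three points lie in a piece of $B$ that is a cube or a dodecahedron. The edges of a cube form no triangle, so $B=A$.

- *Cuboctahedron or icosidodecahedron.* The point $u$ is a vertex of two regular triangles, respectively pentagons, which lie in $A$ on different great circles. Its neighbors in these polygons form a shell of size 4, so the two neighbors in each polygon have equal colors. The class rule spreads this color around the polygon. Thus the class $B$ of $u$ contains both polygons, and it is Platonic by (F2). It contains the angle $120^\circ$, respectively $72^\circ$. By (P1) and the table, it has at least 12, respectively 30, points. So $B=A$.

- *Cube.* Take $u=(1,1,1)/\sqrt3$. Each of its two shells in the cube has a single color, so the class rule gives each tetrahedron a single color. The shell $\{e_1,e_2,e_3\}$, if present, has a single color, which the class rule spreads over the octahedron. The nearest triangle of the cuboctahedron also has a single color. The class rule spreads it along three of the four equatorial hexagons, and these cover the cuboctahedron. Hence $X$ is a block cloud.

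- *Octahedron.* Take $u=e_3$. Then $C(e_1)=C(-e_1)$ and $C(e_2)=C(-e_2)$. By (b), $e_3$ also shares its class with its antipode. Each tetrahedron that is present has two vertices opposite each other in a shell about $e_3$, so the class rule gives it a single color. The same argument applies to the two vertical squares, if present. By (b), each point of the horizontal square then has a point of its own class at a right angle. This point lies in the same square, and the class rule gives the square a single color. Hence $X$ is a block cloud.

*6. Scalars determine frameless clouds up to reflection.* Add an injective head with $\psi_1=\psi_2=0$, which needs no channel. Add also injective scalar steps, through which each node records the *view* of its direction $u$:
$$
\Bigl(C(u),\ \pi(u),\ \{\!\{(u\cdot v,\,C(v),\,\pi(v)):v\in S\}\!\}\Bigr).
$$
A multiset over nodes counts a direction $v$ exactly $|C(v)|$ times, so we can pass from nodes to directions by dividing multiplicities. The output thus determines the multiset of views.

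Let $X$ and $X'$ be frameless, with equal outputs. By (F4), they have congruent supports and the same charges at the origin. We consider each kind of support.

- If the support has at most two points or is of icosahedral type, then both clouds are color-balanced, using step 5 in the second case. So $X\cong X'$ by (F4).
- For the octahedron, the views give the three unordered pairs of antipodal colors. These determine the cloud up to a signed permutation of the coordinates.
- For any other polygon, the profile distinguishes poles from vertices. The view from the vertex found in step 4 shows a single color at each distance along the polygon, and an unordered pair of pole colors. This view determines the cloud up to $\mathrm O(3)$.
- For block clouds, the profile identifies the piece, by (P1). The views give the unordered pair of tetrahedron colors. They also give the multiset of three pairs consisting of the color of an axis and the color of the square orthogonal to it. Coordinate permutations permute these pairs arbitrarily and fix both tetrahedra, while $-I$ exchanges the tetrahedra and fixes the pairs. So these data determine the cloud up to $\mathrm O(3)$.

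This proves part 1 of the theorem.

*7. Handedness.* By steps 4 and 6, it remains to separate a frameless chiral block cloud $X$ from $-X$. In a chiral block cloud, the two tetrahedra $T_\pm$ have different colors, since otherwise $-I$ is a symmetry. The three axis-square pairs are distinct, since otherwise a coordinate transposition is a symmetry.

Pair each kernel $\psi$ in (2) with a second kernel $\psi'$. Add the order-two channel $Q_i$, defined as the traceless part of
$$
\sum_j\psi'\bigl((r_i,q_i),(r_j,q_j),x_i\cdot x_j\bigr)\,x_jx_j^\top .
$$
For a chiral block cloud in standard position, define $\Lambda(\psi,\psi')$ as follows. At nodes over the tetrahedra and the squares, it lists the tangential part of (2). At nodes on axis $a$, it lists the entry $(Q_i)_{bc}$, where $\{a,b,c\}=\{1,2,3\}$. Every node off the origin contributes a nonzero functional:

- The two cube directions nearest to a point of a square lie in different tetrahedra. So this point is not inert.
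- The three octahedron directions nearest to a tetrahedron vertex lie on different axes, and the three nearest cuboctahedron directions lie in different squares. At least one of these two triples has more than one color. So the vertex is not inert.
- At a node on axis $a$, the points with value $\alpha$ and $u_i\cdot u_j=1/\sqrt3$ give the corresponding value of $\psi'$ the coefficient $\pm\frac23r^2\bigl(n_\alpha(T_+)-n_\alpha(T_-)\bigr)$ in $(Q_i)_{bc}$. This is nonzero for some $\alpha=(r,q)$.

The rank $\rho$ is therefore at least the number of values in the cloud, and the null space has at most $(d+1)\rho$ parameters. Apply Lemma B.1 with $d+2$ pairs of kernels. It shows that every frameless chiral block cloud has an axis node $i$ and a channel with $(Q_i)_{bc}\ne0$. The only rotations that can fix both $x_i$ and $Q_i$ are the identity and the half-turn $\sigma$ about $x_i$.

Finally, for each order-two channel, let every node record injectively the multiset over $j$ of the $\mathrm{SO}(3)$-orbits of $(x_i,Q_i,x_j,q_j)$. This is a scalar step, because finitely many invariant polynomials separate the orbits of a compact linear group. Pool all scalars injectively.

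Suppose that $X$ and $-X$ have equal outputs. Then $-X$ has a node with the same scalars as node $i$, and by (P1) it lies on an axis. Rotate $-X$ so that this node has position $x_i$ and tensor $Q_i$. Equality of the records says that the two clouds place the same number of charged points on each orbit of $\{I,\sigma\}$. Both are block clouds with an axis through $x_i$, so both are invariant under $\sigma$. They therefore coincide as multisets, which contradicts the chirality of $X$. This proves part 2. ∎
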